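# Fair Correlation Clustering without a Majority Color: A Ratio below Two and Optimal Fairlets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study correlation clustering on a complete graph with colored vertices, where no color may occupy more than half of a cluster. This is the fairness constraint $\alpha=1/2$. Mettanant, Supeesun, and Fakcharoenphol gave a 173.59-approximation for this problem by way of a 4/3-approximation for fairlet decomposition with median cost. We give a randomized polynomial-time $(2-\delta)$-approximation, where $\delta>0$ is an absolute constant. The number of colors is unrestricted, and the fairness constraint is never violated. The algorithm finds large clusters by exact matching and small clusters by rounding a linear program over fair sets. We also observe that the median-cost problem with $\alpha=1/2$ can be solved exactly.

**Keywords:** Fairness, Correlation Clustering, Fairlet Decomposition, Cluster LP

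## 1. INTRODUCTION

A clustering that follows only the similarity between data points can produce groups controlled by a single part of the population. If the groups are to deliberate or vote, a natural safeguard is that no part of the population holds a majority in any group. This paper studies how well correlation clustering can be approximated under this safeguard. We first review the problem and its fair version, and then state our results.

### 1.1 Correlation Clustering

In the problem of Bansal, Blum, and Chawla [1], each edge of a complete graph is positive or negative. We seek a partition of the vertices with the fewest *disagreements*, which are positive edges between clusters and negative edges within clusters.

Ailon, Charikar, and Newman [2] obtained the ratio 2.5, and Chawla *et al.* [3] obtained 2.06. The cluster LP of Cao *et al.* [4] led to the ratios $1.485+\varepsilon$ [4] and $1.3865+\varepsilon$ [5]. Azizeddin and Kipouridis [6] recently obtained a ratio slightly below $4/3$.

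### 1.2 Fair clustering and fairlet decomposition

Chierichetti *et al.* [7] proposed to group the points into minimal fair sets, called fairlets, and then to cluster the fairlets. Ahmadian *et al.* [8] applied this idea to correlation clustering with $C$ colors, each limited to an $\alpha$-fraction of every cluster. For $\alpha=1/2$ they obtained the ratio 256, which Mettanant, Supeesun, and Fakcharoenphol [9] lowered to 173.59.

With an unconstrained $\beta$-approximation, the bound of [9] is $76.5\beta+16$, which becomes about 118 using [6]. We know of no better published bound for $C\ge3$. For $C=2$, the closest fair clustering algorithm of Chakraborty *et al.* [10] and the triangle inequality give $2\beta+1$, or about $11/3$.

When $C\geq3$, the constraint $\alpha=1/2$ differs from proportional fairness, in which every cluster reproduces the color ratios of the whole graph. Clusters may have entirely different color compositions, and the complement of a fair set need not be fair. An algorithm that outputs fair clusters one at a time can therefore be left with vertices that have no fair clustering.

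### 1.3 Overview of our contribution

For $\alpha=1/2$ and any number of colors, we prove the following.

- Fair correlation clustering has a randomized polynomial-time $(2-\delta)$-approximation for an absolute constant $\delta>0$ (Theorem 2). Its output is always fair.
- Fairlet decomposition with median cost can be solved exactly (Theorem 3), improving the ratio $4/3$ of [9]. This follows quickly from a matching algorithm in [11].

The constant $\delta$ is small, and we do not compute it. We make no claim about $\alpha=1/C$ with $C\geq3$.

The main step rounds a linear program over fair sets. We sample sets, allow them to overlap, and resolve each overlap by discarding fairlets. A positive semidefinite kernel bounds the loss by the LP value, which gives the ratio 2. If this bound is nearly tight, then either sampling some sets less often helps, or the graph is close to a union of cliques and can be handled directly.

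This rounding leaves a nearly fair remainder, which is cheap to repair when clusters are small. We find the large clusters beforehand, almost optimally, by a matching computation.

Section 2 contains definitions and basic operations. Section 3 treats small clusters. Section 4 treats large clusters and proves the main theorem. Section 5 considers the median cost.

### 1.4 Related works

Ahmadian and Negahbani [12] handle general upper quotas but allow them to be violated. Proportional fairness is studied in [10, 13, 14]. With must-link and cannot-link constraints in place of fairness, a ratio below 2 is impossible under the Unique Games Conjecture [15, 16].

Several ingredients come from earlier work. Our relaxation is the cluster LP [4] restricted to fair sets. Its separation procedure adapts the three cost regimes of García-Soriano and Schohn [5]. Our sampling rule is based on min-wise hashing [17]. Semidefinite inequalities are used to analyze other roundings in [4, 5], and [6] also treats the tight cases of a rounding by a second algorithm. Lemma 11 extends, approximately, the two-color result of [10]. Guessing a few statistics of large clusters follows approximation schemes for dense problems [18, 19].

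## 2. DEFINITIONS AND FRAMEWORK

### 2.1 Fair correlation clustering

The vertex set $V$ has size $n$ and color classes $V_1,\dots,V_C$. The *slack* of color $k$ in a set $X$ and the *excess* of $X$ are
$$\mathrm{sl}_k(X)=|X|-2|X\cap V_k|,\qquad \mathrm{ex}(X)=\max\{0,-\min_k\mathrm{sl}_k(X)\}.$$
A set is *fair* if its excess is zero, and a clustering is fair if all its clusters are fair. We assume that $V$ is fair, as otherwise there is no solution.

Let $N(u)$ consist of $u$ and its positive neighbors. Put $d_u=|N(u)|$ and $d(X)=\sum_{u\in X}d_u$. Let $A$ be the 0/1 matrix with $A_{uv}=1$ iff $v\in N(u)$, and write $A(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$. The sign matrix $M$ has entries $2A_{uv}-1$. Define
$$W(S)=2A(S,S)-|S|^2,\qquad b_u(S)=|N(u)\triangle S|,\qquad c(S)=\sum_{u\in S}b_u(S)=d(S)-W(S).$$
We call $W$ the *gain* and $c$ the *cost*, and extend both to families of sets by summation. The cost $c(\mathcal C)=d(V)-W(\mathcal C)$ of a clustering $\mathcal C$ is twice its number of disagreements.

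We use four known results.

- **(F1)** Unconstrained correlation clustering has a polynomial-time 2.06-approximation [3].
- **(F2)** If $r$ edges meet every triangle that has exactly one negative edge, then some clustering has at most $3r$ disagreements. This follows from the triangle-packing analysis in [2].
- **(F3)** Fix $\eta>0$. Given $E\in[-1,1]^{H\times H}$, one can partition $H$ into $O_\eta(1)$ classes in polynomial time so that $|\xi^{\top}E\xi-\zeta^{\top}E\zeta|\le\eta|H|^2$ whenever $\xi,\zeta\in\{-1,0,1\}^H$ have equal sums on every class. This is weak regularity [18, 20].
- **(F4)** Suppose a graph has a constant number of polynomially bounded integer edge-weight functions. A perfect matching with prescribed totals, if one exists, can be found with high probability in polynomial time [21]. The weights are combined as digits of one weight, and parallel edges can be replaced by paths of length three.

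### 2.2 Operations on fairlets

A *fairlet* is a pair or triple of vertices with distinct colors.

**Lemma 1:** (a) Every fair set can be partitioned into fairlets, at most one of which is a triple.

(b) A set $X$ is fair iff, for some $k$, each of the three *color groups* $\bigcup_{j<k}V_j$, $V_k$, and $\bigcup_{j>k}V_j$ contains at most half of $X$.

*Proof:* (a) Sort the set by color, and let its size be $2r$ or $2r+1$. Positions at distance at least $r$ have different colors. Pair position $j$ with $j+r$ for $j\le r$. If position $2r+1$ exists, add it to the first pair.

(b) The condition clearly implies fairness. For the converse, take the least $k$ such that colors $1,\dots,k$ cover at least half of $X$. ■

The next lemma repairs an unfair remainder.

**Lemma 2:** Let $\mathcal P$ be a family of disjoint fair subsets of a fair set $U$, each of size at most $\Lambda$, and let $R=U\setminus\bigcup\mathcal P$. We can make $R$ fair by moving fairlets into it, keeping the members of $\mathcal P$ fair and losing at most $6\Lambda\,\mathrm{ex}(R)$ in $W(\mathcal P)$. Splitting $R$ into fairlets then gives a fair clustering of $U$ with gain at least $W(\mathcal P)-6\Lambda\,\mathrm{ex}(R)-3$, in terms of the original $\mathcal P$ and $R$.

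*Proof:* Decompose the members of $\mathcal P$ by Lemma 1. At most one color $k$ has negative slack in $R$. As long as it does, $\mathrm{sl}_k(U)\ge0$ implies that some remaining fairlet has $\mathrm{sl}_k\ge1$. Moving this fairlet to $R$ raises $\mathrm{sl}_k(R)$, lowers no slack of $R$, and affects at most $6\Lambda$ ordered pairs. Finally, a pair has gain at least $0$ and a triple has gain at least $-3$. ■

We also need to remove a subset $F$ from a fair set $S$. *Trimming $S$ by $F$* produces the following fair set $P\subseteq S\setminus F$.

- If $|F|>|S|/2$, let $P=\emptyset$.
- Otherwise, decompose $S$ by Lemma 1 and keep the fairlets that avoid $F$. If the triple meets $F$ in exactly one vertex, flip an unbiased coin and keep its other two vertices on heads.

Let $\varphi(x)=0$ for $x\le1/2$ and $\varphi(x)=(2-1/x)^2$ for $1/2<x\le1$. This function is continuous, and $\varphi(x)<x$ for $0<x<1$. For $I\subseteq S$, put
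$$\Delta(S,I)=4A(I,S\setminus I)+\varphi(|I|/|S|)\,A(I,I).$$

**Lemma 3:** Trimming satisfies $\mathbb E|P|\ge|S|-2|F|$ and $\mathbb E\,\mathrm{sl}_k(S\setminus P)\ge0$ for every $k$. If $F=I_1\cup\dots\cup I_r$, then
$$W(S)-\mathbb E\,W(P)\le\sum_j\Delta(S,I_j).$$

*Proof:* When the coin is used, the triple loses two vertices on average. Every slack of the lost part is at least $-1$ on heads and at least $1$ on tails. All other discarded pieces are fair and have at least half of their vertices in $F$. This proves the first two claims.

For the last claim, let $s=|S|$ and $f=|F|$.

Suppose that $f\le s/2$. Then $\mathbb E|P|^2\ge(s-2f)^2$, so at most $4f(s-f)$ ordered pairs are lost on average. They include the $2(f(s-f)-A(F,S\setminus F))$ negative ordered pairs between $F$ and $S\setminus F$. The expected loss in gain is therefore at most $4A(F,S\setminus F)\le4\sum_jA(I_j,S\setminus I_j)$.

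Suppose that $f>s/2$ and every $|I_j|\le s/2$. Every cell of the Venn diagram of the sets $I_j$ in $S$ has size at most $s/2$. Counting pairs within and between cells gives $A(S,S)\le s^2/2+2\sum_jA(I_j,S\setminus I_j)$. Hence $W(S)\le4\sum_jA(I_j,S\setminus I_j)$.

Finally, suppose that some $I=I_j$ has size $i>s/2$. Write $A(I,I)=xi^2$ with $x\in[0,1]$. Then
$$W(S)-4A(I,S\setminus I)\le2xi^2+2(s-i)^2-s^2\le x(2i-s)^2=\varphi(i/s)A(I,I).$$
The second inequality is affine in $x$ and holds at $x=0$ and $x=1$. ■

**Lemma 4:** Let $X_1,\dots,X_r$ be independent random sets, with independent copies $X'_j$. Then
$$\mathbb E\max_k\Big|\sum_j\big(\mathrm{sl}_k(X_j)-\mathbb E\,\mathrm{sl}_k(X_j)\big)\Big|\le3\Big(\sum_j\mathbb E|X_j\triangle X'_j|^2\Big)^{1/2}.$$

*Proof:* By independence, the sum on the right bounds both $\mathrm{Var}(\sum_j|X_j|)$ and $\sum_k\mathrm{Var}(\sum_j|X_j\cap V_k|)$. Bound the largest deviation of a color count by the Euclidean norm of all these deviations, and apply Jensen's inequality. ■

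## 3. FAIR CLUSTERING WITH SMALL CLUSTERS

Let $\Lambda\ge3$ be part of the input. A set is *admissible* if it is nonempty, fair, and of size at most $\Lambda$. Let $B_\Lambda$ be the least cost of a partition into admissible sets. In this section we find a fair clustering, with no size restriction, that competes with $B_\Lambda$.

### 3.1 The linear program

A *fractional clustering* gives weights $z_S\ge0$ to admissible sets so that $\sum_{S\ni u}z_S=1$ for all $u$. Its value is $\mathrm{LP}=\sum_Sz_Sc(S)$.

**Lemma 5:** For fixed $\varepsilon\in(0,1)$, a fractional clustering with polynomial support and $\mathrm{LP}\le(1+\varepsilon)B_\Lambda+1$ can be found in polynomial time.

*Proof:* Put $\eta=\varepsilon/14$. Given prices $\pi\in\mathbb Q^V$, we first find an admissible $S$ such that
$$c(S)-\pi(S)\le(1+\varepsilon)c(S^*)-\pi(S^*)\quad\text{for every admissible }S^*.\tag{1}$$
Fix a minimizer $S^*$ of the right side, with size $s$ and cost $c^*$.

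We guess a partition of $V$ into $O_\eta(1)$ classes that refines the three color groups of $S^*$, together with the number of vertices of $S^*$ in each class. Every set with these counts is admissible by Lemma 1. An affine function can be minimized over these sets by sorting each class. The classes and the function depend on $c^*$.

*Case $c^*\le\eta s^2$.* Guess $u\in S^*$ with $b_u(S^*)\le c^*/s$, and refine the classes by $N(u)$. For a set $S$ with the guessed counts, $\xi=\mathbf 1_S-\mathbf 1_{N(u)}$ satisfies $|\xi^{\top}M\xi|\le(c^*/s)^2\le\eta c^*$. The function $c(S)+\xi^{\top}M\xi-\pi(S)$ is affine in $\mathbf 1_S$, and minimizing it gives (1).

*Case $c^*\ge s^2/\eta$.* Here $|W(S)|\le\eta c^*$, so minimizing $d(S)-\pi(S)$ gives (1).

*Remaining case.* Here $d(S^*)\le2s^2/\eta$. Let $H$ be the union of the neighborhoods of $r=\lceil\eta^{-2}\rceil$ independent uniform vertices of $S^*$. Then $\mathbb E|H|\le2rs/\eta$. Since $x(1-x)^r\le1/r$ on $[0,1]$, we also have $\mathbb E\,A(S^*\setminus H,S^*)\le\eta^2s^2$.

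By Markov's inequality, some choice of the $r$ vertices gives $|H|\le6rs/\eta$ and $A(S^*\setminus H,S^*)\le3\eta^2s^2$. Guess this choice. Refine the classes by $H$ and by (F3), applied to $A$ on $H$ with error at most $\eta^2s^2$. Every $S$ with the guessed counts then has
$$A(S,S)\ge A(S\cap H,S\cap H)\ge A(S^*,S^*)-7\eta^2s^2.$$
Thus $W(S)\ge W(S^*)-14\eta c^*$, and minimizing $d(S)-\pi(S)$ gives (1).

There are polynomially many guesses, and we keep the best admissible result.

Now let $\tau$ be the least integer above $(1+\varepsilon)B_\Lambda$. If $\pi(V)\ge\tau$, the right side of (1) is negative for some cluster of an optimal partition, so we find an admissible $S$ with $\pi(S)>c(S)$. The ellipsoid method [22] therefore produces polynomially many constraints $\pi(S)\le c(S)$ that together imply $\pi(V)<\tau$. By duality, the linear program restricted to these sets has value below $\tau$. We try all $\tau\le2n^2+1$ and keep the best solution. ■

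### 3.2 Rounding with ratio two

Given probabilities $\theta_S\in[0,1]$, we round $z$ as follows.

1. Order the vertices uniformly at random.
2. Each vertex $u$ independently picks a set $S\ni u$ with probability $z_S$. A set is *open* if its first vertex picked it.
3. Each open set $S$ independently becomes *active* with probability $\theta_S$.
4. Trim each active $S$ by its intersection with the active sets whose first vertices come earlier. Call the result $P_S$. For the other open sets, let $P_S=\emptyset$.
5. Apply Lemma 2 to the disjoint sets $P_S$.

For two sets $S,T$, we write
$$s=|S|,\quad t=|T|,\quad i=|S\cap T|,\quad s'=s-i,\quad t'=t-i,\quad w=|S\cup T|,\quad\sigma=\frac{s+t}2.$$
For $u\in S\cap T$, let $a$, $p$, and $q$ be the numbers of vertices of $N(u)$ in $S\cap T$, $S\setminus T$, and $T\setminus S$, respectively. The loss that we charge to $u$ is
$$h_u(S,T)=\frac{t'\,(4p+\varphi(i/s)a)+s'\,(4q+\varphi(i/t)a)}{2w}.$$

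**Lemma 6:** The rounding returns a fair clustering with expected cost at most
$$\mathrm{LP}+\sum_S(1-\theta_S)z_SW(S)+\sum_u\sum_{S,T\ni u}\theta_S\theta_Tz_Sz_T\,h_u(S,T)+O\big(\Lambda\sqrt{\mathrm{LP}+1}\big).$$

*Proof:* For every order, $S$ is open with probability $z_S$. The first vertex of $T$ precedes that of $S$ with probability $t'/w$, and in that event the two sets are opened independently. Lemma 3 gives
$$\mathbb E\sum_{S\text{ open}}W(P_S)\ge\sum_S\theta_Sz_SW(S)-\sum_{S,T}\theta_S\theta_Tz_Sz_T\frac{t'}w\Delta(S,S\cap T).$$
Symmetrizing the last sum gives the term with $h_u$. Since $\mathrm{LP}=d(V)-\sum_Sz_SW(S)$, it remains by Lemma 2 to prove $\mathbb E\,\mathrm{ex}(R)=O(\sqrt{\mathrm{LP}})$ for $R=V\setminus\bigcup P_S$.

The inequality $|S\triangle T|\le b_u(S)+b_u(T)$ implies
$$\sum_{S,T}z_Sz_T\,i\,t'=\frac12\sum_u\sum_{S,T\ni u}z_Sz_T|S\triangle T|\le\mathrm{LP}.\tag{2}$$
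Let $X_u$ be the set opened by $u$, or $\emptyset$ if there is none. Then
$$\mathrm{sl}_k(R)=\Big(\mathrm{sl}_k(V)-\sum_u\mathrm{sl}_k(X_u)\Big)+\sum_{S\text{ open}}\mathrm{sl}_k(S\setminus P_S).$$

Given the order, the sets $X_u$ are independent and the first term has mean zero. Two sets share their first vertex with probability $i/w$. Also, $|S\triangle T|^2\le2(s^2+t^2-2i^2)$ and $\sum_Tz_Ti=s$. Averaging over the order, we obtain
$$\sum_u\mathbb E|X_u\triangle X'_u|^2\le4\sum_{S,T}z_Sz_T\,i\,(s-i^2/w)\le4\sum_{S,T}z_Sz_T\,i\,(2s'+t')\le12\,\mathrm{LP}.$$

Given Steps 1–3, the second term has nonnegative mean by Lemma 3. It depends on independent coins, each affecting two vertices. A coin is used for $S$ only if an earlier active set meets $S$, so (2) bounds the expected number of coins by $\mathrm{LP}$. Applying Lemma 4 conditionally to each term, followed by Jensen's inequality, completes the proof. ■

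To bound $h_u$, fix $u$ and write $N=N(u)$ and $d=d_u$. Define
$$\Gamma_u(S,T)=\frac{2st}{s+t}\;d\sum_{v\in N}\Big(\frac{\mathbf 1_S(v)}s-\frac1d\Big)\Big(\frac{\mathbf 1_T(v)}t-\frac1d\Big),$$
$$R_u(S,T)=\frac{b_u(S)+b_u(T)}2-h_u(S,T)-\Gamma_u(S,T).$$
The kernel $2st/(s+t)=2\int_0^\infty se^{-sx}\,te^{-tx}\,dx$ is positive semidefinite. Hence so is $\Gamma_u$. The next lemma is the central estimate.

**Lemma 7:** For all $S,T\ni u$,
$$\sigma R_u(S,T)\ge\frac{(s-t)^2}4+(i-a)\,d\,\frac{\min(s,t)}w+\frac{at'}4\Big(\frac is-\varphi\Big(\frac is\Big)\Big)\ge0.$$

*Proof:* We have $(b_u(S)+b_u(T))/2=d+\sigma-2a-p-q$ and $\sigma\Gamma_u=da-t(a+p)-s(a+q)+st$. Therefore
$$\begin{aligned}\sigma(R_u+h_u)&=d(\sigma-a)+\frac{(s-t)^2}4+\frac{(s-t)(q-p)}2\\&\ge\frac{(s-t)^2}4+(i-a)d+\frac{a(s'+t')}2+pt'+qs',\end{aligned}$$
where we used $\sigma-i=(s'+t')/2$ and $d\ge a+p+q$.

Put $\Phi=t'\varphi(i/s)+s'\varphi(i/t)$. Since $2\sigma=w+i$,
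$$\sigma h_u=(1+i/w)(pt'+qs')+\frac{a\sigma\Phi}{2w}.$$
Subtracting, and splitting $i$ as $(i-a)+a$, gives
$$\sigma R_u\ge\frac{(s-t)^2}4+(i-a)\Big[d-\frac{pt'+qs'}w\Big]+\frac a{2w}\Big[(s'+t')w-2(pt'+qs')-\sigma\Phi\Big].$$
The first bracket is at least $d\min(s,t)/w$, because $t'=w-s$, $s'=w-t$, and $p+q\le d$.

For the second bracket, the inequalities $p\le s'$, $q\le t'$, and $iw\le st$ give
$$\begin{aligned}(s'+t')w-2(pt'+qs')&\ge i(s'+t')+(s-t)^2\\&\ge i(s'+t')+(s-t)^2\frac{iw}{2st}=\sigma\Big(t'\frac is+s'\frac it\Big).\end{aligned}$$
The lemma follows from $\sigma\ge w/2$ and $\varphi(x)\le x$. ■

Since $R_u\ge0$ and $\Gamma_u$ is positive semidefinite, all nonnegative weights $\omega_S$ satisfy
$$\sum_{S,T\ni u}\omega_S\omega_Th_u(S,T)\le\Big(\sum_{S\ni u}\omega_S\Big)\Big(\sum_{S\ni u}\omega_Sb_u(S)\Big).\tag{3}$$

Let $\mathbb E_u$ denote expectation over independent sets $S,T\ni u$ drawn according to $z$. Define the *saving*
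$$\rho_u=\mathbb E_ub_u(S)-\mathbb E_uh_u=\mathbb E_u\Gamma_u+\mathbb E_uR_u,\qquad\rho=\sum_u\rho_u.$$
Both $\mathbb E_u\Gamma_u$ and $\mathbb E_uR_u$ are nonnegative. With all $\theta_S=1$, Lemma 6 bounds the expected cost by
$$2\,\mathrm{LP}-\rho+O\big(\Lambda\sqrt{\mathrm{LP}+1}\big).\tag{4}$$

### 3.3 When the saving is small

Let $y_{uv}=\sum_{S\ni u,v}z_S$, $m_u=\mathbb E_u|S|=\sum_vy_{uv}$, and $\lambda_u=m_u/d_u$. For a small constant $\kappa>0$, call $u$ *regular* if $\rho_u\le\kappa(d_u+m_u)$.

In this subsection, $o(\cdot)$ refers to $\kappa\to0$, uniformly over all instances and all $z$. We fix $\kappa$ small enough for Lemmas 8 and 9. Constants that depend on $\kappa$ are then absolute.

**Lemma 8:** Every regular vertex $u$ satisfies the following.

1. $m_u/4\le d_u\le6m_u$.
2. Only $O(\rho_u)$ vertices $v\in N(u)$ have $|y_{uv}-\lambda_u|\ge0.1$.
3. $\sum_{v\notin N(u)}y_{uv}=o(m_u)$, and only $O(\rho_u)$ vertices $v\notin N(u)$ have $y_{uv}\ge1/3$.
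4. Either $\lambda_u>0.9$ or $\lambda_u<0.55$.

*Proof:* Write $d,m,\lambda,N$ for $d_u,m_u,\lambda_u,N(u)$.

(1) We have $h_u\le2\max(|N\cap S|,|N\cap T|)$, so $\mathbb E_uh_u\le\min(2d,4m)$. Also, $\mathbb E_ub_u(S)\ge|d-m|$. Thus $\kappa(d+m)\ge\max(d-5m,\,m-3d)$, which proves the claim for $\kappa\le1/7$. In particular, $\rho_u\le7\kappa m$.

(2) The function $(s-t)^2/(s+t)$ is convex in $t$. Lemma 7 and Jensen's inequality give
$$\mathbb E_u\frac{(s-m)^2}{s+m}\le2\rho_u.\tag{5}$$
By Cauchy–Schwarz, $\mathbb E_u|s-m|=o(m)$. Consequently,
$$e_v:=\mathbb E_u\Big[\frac{2sm}{s+m}\Big(\frac{\mathbf 1_S(v)}s-\frac1d\Big)\Big]=y_{uv}-\lambda+o(1).$$
For the kernel $K(s,t)=2st/(s+t)$ and any real numbers $x_S$, Cauchy–Schwarz gives
$$\sum_{S,T}x_Sx_TK(s,t)\ge\frac{\big(\sum_Sx_SK(s,m)\big)^2}{K(m,m)}.$$
Hence $\mathbb E_u\Gamma_u\ge(d/m)\sum_{v\in N}e_v^2$, so $\sum_{v\in N}e_v^2\le4\rho_u$. This proves the claim, and it also gives
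$$\sum_{v\in N}|y_{uv}-\lambda|=o(m).\tag{6}$$

(3) The first statement follows from (6) and $\lambda d=m$. If $y_{uv}\ge1/3$, then with probability at least $1/16$ both $S$ and $T$ contain $v$ and have sizes in $[m/2,2m]$. For such sizes, Lemma 7 gives $R_u\ge(i-a)/64$. Since $i-a=|(S\cap T)\setminus N|$, the second statement follows.

(4) Suppose that $0.55\le\lambda\le0.9$. By (6) and part 3, $\mathbb E_ui=\sum_vy_{uv}^2=\lambda m+o(m)$. Markov's inequality shows that $i\le0.95m$ with probability at least $1/19-o(1)$.

With probability $1-o(1)$, each of $s$, $t$, $|S\cap N|$, and $|T\cap N|$ is $m+o(m)$. In that event $i\ge a\ge2m-d-o(m)\ge0.18m$. So, with probability at least $1/20$, we have
$$a\ge0.18m,\qquad t'\ge0.04m,\qquad\sigma\le2m,\qquad0.17\le i/s\le0.96.$$
The function $x-\varphi(x)$ has a positive minimum on $[0.17,0.96]$. Lemma 7 therefore gives $\rho_u\ge c_0m$ for some $c_0>0$ independent of $\kappa$. This contradicts $\rho_u\le7\kappa m$ for small $\kappa$. ■

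Call a regular vertex *clear* if $\lambda_u>0.9$, and *crowded* if $\lambda_u<0.55$. A set $S$ *fits* $v$ if $\big||S|-m_v\big|\le m_v/100$. A vertex $v\in S$ is *typical* for $S$ if $v$ is crowded and $S$ fits $v$. A set is *contested* if at least 99% of its vertices are typical for it. Put
$$Z=\sum_{S\text{ contested}}z_S|S|^2.$$

**Lemma 9:** There is an unconstrained clustering of cost $O(\rho+Z)$.

*Proof:* We first bound $\mu=\sum_{u\text{ crowded}}m_u$. Give weight $z_S$ to each triple $(S,u,v)$ with $u,v\in S$ and $u$ crowded. The total weight is $\mu$, and contested sets contribute at most $Z$.

In any other set, more than 1% of the choices of $v$ are not typical. Such a triple is of one of four kinds.

- The vertex $v$ is not regular. These triples weigh at most $\sum_{v\text{ not regular}}m_v\le\rho/\kappa$.
- The vertex $v$ is regular and $S$ does not fit it. Then $s=O((s-m_v)^2/(s+m_v))$, so the weight is $O(\rho)$ by (5).
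- The vertex $v$ is clear and lies outside $N(u)$. The weight is $o(\mu)$ by part 3 of Lemma 8.
- The vertex $v$ is clear and lies in $N(u)$. Then $y_{uv}$ differs by at least $0.1$ from $\lambda_u$ or from $\lambda_v$. By part 2 of Lemma 8 there are $O(\rho)$ such pairs, each of weight at most 1.

Thus $\mu\le Z+O(\rho)+o(\mu)$, and so $\mu=O(\rho+Z)$.

Call a pair $uv$ *bad* if $|A_{uv}-y_{uv}|\ge1/3$. Any vertex $u$ lies in at most $d_u+3m_u$ bad pairs. This is $O(\rho_u)$ if $u$ is not regular, and at most $9m_u$ if $u$ is crowded. A clear vertex lies in $O(\rho_u)$ bad pairs by Lemma 8. There are therefore $O(\rho+Z)$ bad pairs.

Since $y_{vv'}\ge y_{uv}+y_{uv'}-1$, every triangle with exactly one negative edge contains a bad pair. The lemma follows from (F2). ■

The next two lemmas handle large $Z$ and small unconstrained cost, respectively.

**Lemma 10:** Set $\theta_S=1/2$ for contested sets and $\theta_S=1$ otherwise. The expected cost of the rounding is at most $2\,\mathrm{LP}-0.09Z+O(\Lambda\sqrt{\mathrm{LP}+1})$.

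*Proof:* Put $\bar b_u=\mathbb E_ub_u(S)$. Let $x_u$ and $b'_u$ be the sums of $z_S$ and of $z_Sb_u(S)$ over contested sets containing $u$. With $\omega_S=\theta_Sz_S$, the right side of (3) is
$$(1-x_u/2)(\bar b_u-b'_u/2)\le\bar b_u-x_u\bar b_u/2-b'_u/4.$$
Apart from its error term, the bound in Lemma 6 is thus at most
$$2\,\mathrm{LP}+\sum_{S\text{ contested}}z_S\Big(\frac{W(S)}2-\frac12\sum_{u\in S}\bar b_u-\frac{c(S)}4\Big).$$
If $u$ is typical for $S$, then $d_u>m_u/0.55$ and $s\le1.01m_u$. Hence $\bar b_u\ge d_u-m_u\ge0.8s$ and $b_u(S)\ge d_u-s\ge0.8s$. Each expression in parentheses is at most $(0.5-0.75\cdot0.99\cdot0.8)s^2\le-0.09s^2$. ■

**Lemma 11:** Given any clustering $\mathcal K$, we can find in polynomial time a fair clustering of cost at most
$$B_\Lambda+2c(\mathcal K)+O\big(\Lambda\sqrt{B_\Lambda+c(\mathcal K)+1}\big).$$

*Proof:* Let $c'$ and $W'$ be the cost and gain in the instance whose positive edges are the pairs inside clusters of $\mathcal K$. On every clustering, $c$ and $c'$ differ by at most $c(\mathcal K)$.

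The algorithm chooses a fair, possibly empty, subset $P_K$ of each $K\in\mathcal K$. It maximizes $\sum_K|P_K|^2$ subject to the remainder being fair, and splits the remainder into fairlets.

To compute this choice, guess the three color groups of the remainder. A set $K$ has a fair subset with counts $n_1,n_2,n_3$ in these groups iff, for $g=1,2,3$,
$$n_g\le\sum_{k\text{ in group }g}\min\big(|K\cap V_k|,\ \lfloor(n_1+n_2+n_3)/2\rfloor\big).$$
A dynamic program over the clusters of $\mathcal K$, with the three running totals as its state, finds the optimum.

For the analysis, let $\mathcal O$ attain $B_\Lambda$. For each $S\in\mathcal O$, take $K\in\mathcal K$ maximizing $|S\cap K|$, and trim $S$ by $S\setminus K$ to obtain $P$. Let $f=|S\setminus K|$. If $f>s/2$, then $W'(S)\le0$. Otherwise,
$$W'(S)\le2(s-f)^2+2f^2-s^2=(s-2f)^2\le\mathbb E|P|^2.$$
So trimming does not decrease $W'$ in expectation.

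A coin is used only when $c'(S)\ge1$. By Lemmas 3 and 4, the remainder has expected excess $O(\sqrt{c'(\mathcal O)})$. Make it fair by Lemma 2, and then merge the kept sets that lie in the same $K$. Merging preserves fairness and does not decrease $W'$.

Every outcome is feasible for the dynamic program. Its output therefore has $c'$-cost at most $c'(\mathcal O)+O(\Lambda\sqrt{c'(\mathcal O)+1})$. Converting between $c$ and $c'$ twice proves the lemma. ■

**Theorem 1:** There is an absolute constant $\delta_1>0$ and a randomized polynomial-time algorithm that, given $\Lambda\ge3$, returns a fair clustering of expected cost at most
$$(2-\delta_1)B_\Lambda+O\big(\Lambda\sqrt{B_\Lambda+1}\big).$$

*Proof:* Compute $z$ by Lemma 5 and $\mathcal K$ by (F1). Lemma 9 gives $c(\mathcal K)\le\gamma(\rho+Z)$ for an absolute constant $\gamma\ge1$ that does not depend on $\varepsilon$. Return the best of the three clusterings from (4), Lemma 10, and Lemma 11.

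If $\rho+Z\le B_\Lambda/(4\gamma)$, the third has cost at most $1.5B_\Lambda$ plus the error term. Otherwise,
$$\max(\rho,\,0.09Z)\ge0.08(\rho+Z)\ge B_\Lambda/(50\gamma).$$
With $\varepsilon=1/(200\gamma)$, one of the first two clusterings then gives the claim for $\delta_1=1/(100\gamma)$. ■

## 4. FAIR CLUSTERING WITH LARGE CLUSTERS

The error term in Theorem 1 is negligible when $\Lambda$ is much smaller than the square root of the optimum. This section reduces the general problem to that case.

Let $\mathcal O$ be an optimal fair clustering, let $B=c(\mathcal O)$, and fix a small $\eta>0$. If $B$ is below a constant depending on $\eta$, we find $\mathcal O$ by enumerating its disagreements. We therefore assume that $B$ is large. Constants in $O(\cdot)$ are absolute unless they carry the subscript $\eta$.

### 4.1 Choosing a size threshold

Compute an unconstrained clustering $\mathcal K$ with $c(\mathcal K)\le3B$ by (F1). Write $\mathcal O(v)$ and $\mathcal K(v)$ for the clusters containing $v$. Then $\sum_v|\mathcal O(v)\triangle\mathcal K(v)|\le4B$.

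Clusters $S\in\mathcal O$ and $K\in\mathcal K$ are *partners* if $|S\cap K|>\max(|S|,|K|)/2$. Each cluster has at most one partner. Call $v$ *unsettled* if its two clusters are not partners, and put $\ell_v=\max(|\mathcal O(v)|,|\mathcal K(v)|)$. An unsettled vertex has $|\mathcal O(v)\triangle\mathcal K(v)|\ge\ell_v/2$, so $\sum_{v\text{ unsettled}}\ell_v\le8B$.

Consider the thresholds $L=2^{-j}\eta\sqrt B$ for $j=1,\dots,\lceil1/\eta\rceil$. The products $L\cdot|\{v\text{ unsettled}:\ell_v\ge L\}|$ sum to at most $16B$. Hence, for one of these thresholds, at most
$$D=16\eta B/L$$
unsettled vertices have $\ell_v\ge L$. Fix this $L$. Note that $D/L=O_\eta(1)$.

We describe large clusters by labelings of $V$. Give each $K\in\mathcal K$ with $|K|\ge2L$ its own nonzero label. Let $f_0$ assign this label to the vertices of $K$, and label 0 to all other vertices.

Define $f^*$ from $\mathcal O$ as follows. A partner of a labeled cluster receives the same label. Each cluster of size at least $L$ that has no partner receives a *new* label. There are at most $D/L$ new labels. The remaining clusters receive label 0, and all of them have size below $4L$.

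If $f^*(v)\ne f_0(v)$, then $v$ is unsettled and $\ell_v\ge L$. So the two labelings differ on at most $D$ vertices.

### 4.2 Finding the large clusters

For a labeling $f$, let $g(f)=\sum_{j\ne0}W(f^{-1}(j))$.

**Lemma 12:** For fixed $\eta$, we can compute in randomized polynomial time a list of labelings that, with high probability, contains an $f$ such that

1. every set $f^{-1}(j)$ is fair, including $f^{-1}(0)$,
2. $f$ and $f_0$ differ on at most $D$ vertices, and
3. $g(f)\ge g(f^*)-O(\eta B)$.

*Proof:* For $j\ne0$, let $X_j=f_0^{-1}(j)$ and $\xi_j(f)=\mathbf 1_{f^{-1}(j)}-\mathbf 1_{X_j}$. Then
$$g(f)=g(f_0)+2\sum_j\mathbf 1_{X_j}^{\top}M\xi_j+\sum_j\xi_j^{\top}M\xi_j.\tag{7}$$

*The guesses.* Call a nonzero label *heavy* if it is new or if $\|\xi_j(f^*)\|_1>L/10$. Call the other nonzero labels *light*. Since $\sum_j\|\xi_j(f^*)\|_1\le2D$, there are $O_\eta(1)$ heavy labels. For the same reason, the light labels, in a fixed order, can be cut into $O_\eta(1)$ consecutive blocks, each with $\sum\|\xi_j(f^*)\|_1\le L/5$.

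Guess $B$, $L$, the heavy labels, and the blocks. For each $j$ that is heavy or 0, also guess the three color groups of $(f^*)^{-1}(j)$.

Let $Q$ be the 0/1 matrix with $Q_{uv}=1$ iff $\mathcal K(u)=\mathcal K(v)$, and put $E=A-Q$. Let $H$ be the set of vertices whose row in $E$ has more than $L$ nonzero entries. Then $|H|\le3B/L=O_\eta(\sqrt B)$. Apply (F3) to $E$ on $H$, with accuracy such that the errors for all heavy labels add up to at most $\eta B$.

Add $V\setminus H$ as a further class. Refine all classes by the guessed color groups and by the sets $X_j$ with $j$ heavy. This gives $O_\eta(1)$ classes. Finally, guess the values at $f^*$ of the following statistics:

- the number of vertices with label $j$ in each class, for each $j$ that is heavy or 0;
- the sum of $\|\xi_j\|_1$ over each block;
- the number of vertices on which $f$ differs from $f_0$;
- the linear term in (7).

There are $O_\eta(1)$ statistics. Each has the form $\sum_v\psi(v,f(v))$, where $\psi$ takes polynomially bounded integer values. The number of guesses is thus polynomial.

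*The matching.* For a light label $j$, call the two most frequent colors of $X_j$ *special*. We look for a labeling with the guessed statistics in which no special color has a majority in its set $f^{-1}(j)$. The labeling $f^*$ qualifies.

Two given colors both lack a majority in a set iff their vertices can be covered by disjoint two-colored pairs from the set. Such a cover clearly rules out a majority. Conversely, pair the rarer color with the more frequent one, and pair the rest of the latter with vertices of other colors.

Build a multigraph on $V$ and a copy $V'$ with three kinds of edges.

- For each light $j$ and each two-colored pair $u,v$, an edge $uv$ assigns label $j$ to both vertices.
- For each $v$ and each label $j$, an edge $vv'$ assigns $j$ to $v$. This edge is omitted if $j$ is light and the color of $v$ is special for $j$.
- All pairs in $V'$ are joined by edges that assign nothing.

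The perfect matchings describe exactly the labelings that satisfy the condition on special colors. Every statistic is a sum of edge weights, so (F4) finds a suitable $f$.

*Fairness.* Property 2 is enforced by a statistic. The sets with label 0 or a heavy label are fair by Lemma 1(b). For a light $j$, we have $\|\xi_j\|_1\le L/5\le|X_j|/10$. A color that is not special has at most
$$(1/3+1/10)|X_j|<0.45|X_j|\le|f^{-1}(j)|/2$$
vertices in $f^{-1}(j)$. This proves property 1.

*Gain.* The linear terms of (7) agree for $f$ and $f^*$. For either labeling, the light labels contribute at most $(L/5)\cdot2D$ in absolute value to the quadratic term. For a heavy $j$,
$$\xi_j^{\top}M\xi_j=2\sum_{K\in\mathcal K}\xi_j(K)^2+2\,\xi_j^{\top}E\xi_j-\xi_j(V)^2.$$
The statistics determine $\xi_j(V)$, and they determine $\xi_j(K)$ when $K$ has a heavy label.

Every other $K$ has $|\xi_j(K)|\le2L$. Indeed, either $|K|<2L$, or $K$ has a light label and loses at most $L/5$ vertices. These clusters contribute at most $2L\|\xi_j\|_1$ to $\sum_K\xi_j(K)^2$.

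The entries of $E$ outside $H\times H$ contribute at most $2L\|\xi_j\|_1$ to $\xi_j^{\top}E\xi_j$ in absolute value. Within $H\times H$, (F3) applies, because $\xi_j(f)$ and $\xi_j(f^*)$ have the same class sums. Summing over the heavy labels gives $|g(f)-g(f^*)|=O(LD+\eta B)=O(\eta B)$. ■

### 4.3 Application to the fair correlation clustering

The complete algorithm considers each labeling $f$ from Lemma 12 whose sets are all fair. It keeps the nonempty sets with nonzero labels as clusters. It applies Theorem 1 with $\Lambda=4L$ to the instance induced on $U=f^{-1}(0)$. It returns the cheapest clustering found, with $\{V\}$ as a default candidate.

**Theorem 2:** There is an absolute constant $\delta>0$ such that Fair Correlation Clustering with $\alpha=1/2$ and any number of colors has a randomized polynomial-time algorithm with the following guarantee. Its output is always fair, and its expected number of disagreements is at most $2-\delta$ times that of an optimal fair clustering.

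*Proof:* Consider the labeling $f$ promised by Lemma 12. Let $U^*=(f^*)^{-1}(0)$, so that $|U\triangle U^*|\le2D$. The clusters of $\mathcal O$ in $U^*$ have size at most $\Lambda$ and total gain $W(\mathcal O)-g(f^*)$.

Decompose these clusters into fairlets, and delete the at most $2D$ fairlets that meet $U^*\setminus U$. This loses at most $12\Lambda D$ in gain and leaves at most $4D$ vertices of $U$ uncovered. Since $U$ is fair, Lemma 2 gives a partition $\mathcal O'$ of $U$ into admissible sets with
$$W(\mathcal O')\ge W(\mathcal O)-g(f^*)-36\Lambda D-3.$$
As $\Lambda D=64\eta B$, we get $g(f)+W(\mathcal O')\ge W(\mathcal O)-O(\eta B)$.

Let $B_{\rm out}\ge0$ be the cost of the ordered pairs that do not lie within $U$. It is determined by $f$. With $B_\Lambda$ taken in the instance on $U$, the last inequality gives
$$B_{\rm out}+B_\Lambda\le(1+O(\eta))B.$$
Since $\Lambda\le2\eta\sqrt B$, Theorem 1 bounds the expected total cost by
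$$B_{\rm out}+(2-\delta_1)B_\Lambda+O\big(\Lambda\sqrt{B_\Lambda+1}\big)\le(2-\delta_1+O(\eta))B.$$

By repetition, we make the failure probability in Lemma 12 at most $\eta/n^2$. Every clustering costs at most $n^2$, so failure adds at most $\eta\le\eta B$ to the expectation. A sufficiently small absolute constant $\eta$ gives the theorem with $\delta=\delta_1/2$. ■

Both $\eta$ and $\varepsilon$ are absolute constants, and each guess names only constantly many colors. The running time is therefore $n^{O(1)}$, with an exponent independent of $C$.

## 5. THE MEDIAN COST PROBLEM

In Fairlet Decomposition with Median Cost, the vertices lie in a metric space. We seek a partition into fairlets that minimizes the sum of $\mathrm{MCOST}(P)=\min_x\sum_{v\in P}\mathrm{dist}(x,v)$. We assume that these costs are computable integers for pairs and triples. This holds for the Hamming metric used in [8, 9], where a median is given by coordinatewise majority.

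Anshelevich and Karagiozova [11] find a minimum-cost perfect matching in polynomial time in hypergraphs with edges of sizes two and three and nonnegative costs, under the *simplex condition*. The condition says that the three pairs inside each edge of size three are also edges, and that their total cost is at most twice the cost of that edge.

**Theorem 3:** Fairlet Decomposition with Median Cost can be solved exactly in polynomial time when $\alpha=1/2$.

*Proof:* By Lemma 1, the minimal nonempty fair sets are the pairs and triples with distinct colors. Take them as edges, with cost $\mathrm{MCOST}$. Fairlet decompositions are exactly the perfect matchings of this hypergraph.

Each pair inside a fair triple is fair. Serving the three pairs from a median of the triple counts each of its three distances twice. The simplex condition therefore holds, and [11] applies. ■

## 6. CONCLUSIONS

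For $\alpha=1/2$ and any number of colors, we lowered the ratio for fair correlation clustering from 173.59 to a constant below 2, and the ratio for the median-cost problem from $4/3$ to 1. The clustering algorithm enumerates many guesses, so its interest is theoretical.

Two questions remain. The first is to obtain a ratio well below 2. The second is to extend the method to smaller $\alpha$. There, removing one vertex from a fair set can force the removal of several others, and Lemma 3 no longer applies.

## References

[1] N. Bansal, A. Blum and S. Chawla, "Correlation Clustering," *Machine Learning*, vol. 56, pp. 89-113, 2004.

[2] N. Ailon, M. Charikar and A. Newman, "Aggregating Inconsistent Information: Ranking and Clustering," *Journal of the ACM*, vol. 55, no. 5, 2008.

[3] S. Chawla, K. Makarychev, T. Schramm and G. Yaroslavtsev, "Near Optimal LP Rounding Algorithm for Correlation Clustering on Complete and Complete k-Partite Graphs," in *STOC*, 2015.

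[4] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman and L. Vogl, "Understanding the Cluster LP for Correlation Clustering," *arXiv:2404.17509*, 2024.

[5] D. García-Soriano and A. Schohn, "Approximate Dual Separation for the Cluster LP: a 1.387-approximation for Correlation Clustering," *arXiv:2607.27829*, 2026.

[6] S. Azizeddin and E. Kipouridis, "Correlation Clustering Beyond the Integrality Gap of the Cluster LP," *arXiv:2612.40007*.

[7] F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii, "Fair Clustering through Fairlets," in *NeurIPS*, 2017.

[8] S. Ahmadian, A. Epasto, R. Kumar and M. Mahdian, "Fair Correlation Clustering," in *AISTATS*, 2020.

[9] V. Mettanant, A. Supeesun and J. Fakcharoenphol, "Improved Fairlet Decomposition for Fair Correlation Clustering," *ECTI Transactions on Computer and Information Technology*, vol. 17, no. 1, 2023.

[10] D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen and R. Nobahari, "Towards Fair Representation: Clustering and Consensus," in *COLT*, 2025.

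[11] E. Anshelevich and A. Karagiozova, "Terminal Backup, 3D Matching, and Covering Cubic Graphs," *SIAM Journal on Computing*, vol. 40, no. 3, 2011.

[12] S. Ahmadian and M. Negahbani, "Improved Approximation for Fair Correlation Clustering," *arXiv:2206.05050*, 2022.

[13] S. Ahmadi, S. Galhotra, B. Saha and R. Schwartz, "Fair Correlation Clustering," *arXiv:2002.03508*, 2020.

[14] D. Chakraborty, K. Chatterjee, D. Das and T.-L. Nguyen, "Generalizing Fair Clustering to Multiple Groups: Algorithms and Applications," *arXiv:2511.11539*, 2025.

[15] Y. Cao and Y. Xu, "Cluster Deletion is as Hard to Approximate as Vertex Cover," *arXiv:2608.04883*, 2026.

[16] F. Adriaens, "CKR Partitions and Lower Bounds for Constrained Correlation Clustering and Variants," *arXiv:2608.08291*, 2026.

[17] A. Z. Broder, "On the Resemblance and Containment of Documents," in *Compression and Complexity of Sequences*, 1997.

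[18] A. Frieze and R. Kannan, "Quick Approximation to Matrices and Applications," *Combinatorica*, vol. 19, no. 2, 1999.

[19] I. Giotis and V. Guruswami, "Correlation Clustering with a Fixed Number of Clusters," *Theory of Computing*, vol. 2, 2006.

[20] N. Alon and A. Naor, "Approximating the Cut-Norm via Grothendieck's Inequality," *SIAM Journal on Computing*, vol. 35, no. 4, 2006.

[21] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching Is as Easy as Matrix Inversion," *Combinatorica*, vol. 7, no. 1, 1987.

[22] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
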